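# On the Counter Machines that Transformers Can and Cannot Simulate

Claude

*Autonomous unpublished manuscript*

## Abstract

LSTMs recognize counter languages by updating a counter. Transformers recognize some of them indirectly, by averaging over the prefix. We prove, without complexity assumptions, that this ability ends at a single counter whose update depends on its own zero test. We give a one-counter language that an LSTM with three cells recognizes, and on which every $L$-layer masked softmax Transformer with inverse-polynomial margin needs size $n^{\Omega(1/L^3)}$. Size bounds the width, norms and Lipschitz constants of the model. The result holds in exact real arithmetic, on average over inputs, and for arbitrary positional encodings and attention biases. Conversely, constant depth and polylogarithmic size suffice for every counter machine with solvable control and no feedback. Together these results determine exactly which wirings of a counter machine such Transformers can simulate.

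## 1 Introduction

Transformers (Vaswani et al., 2017) gave up recurrence in exchange for parallelism, and counter languages are a natural place to ask what was lost. An LSTM can keep a counter in one of its cells (Weiss et al., 2018). A Transformer has no such cell. Bhattamishra et al. (2020) showed that it can nevertheless recognize Dyck-1, Shuffle-Dyck and Boolean Expressions, because uniform attention adds up all counter updates at once. Their general construction covers machines whose updates depend only on the current symbol. This leaves open how much of the general counter model is within reach, and whether better positional encodings could close the gap to LSTMs.

An answer has to allow small margins, since their construction itself separates words of length $n$ only by about $1/n$. But once the margin may be inverse-polynomial and the positional scheme is free, the familiar obstacles disappear. For instance, Parity becomes recognizable (Chiang and Cholak, 2022). To our knowledge, the published separations of multi-layer Transformers from small recurrent networks in this regime all rest on conjectures such as $\mathsf{TC}^0\ne\mathsf{NC}^1$.

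In this work, we prove an unconditional separation and identify its cause, which is feedback from a zero test to the counter being tested. We first show that machines without feedback can be simulated in constant depth, even with resets and modular counting. We then give two one-counter languages with feedback on which constant-depth Transformers need polynomial size. One machine has two states and the other is stateless. It follows that the machines with a given wiring and solvable control can all be simulated if and only if the wiring is acyclic. When the head dimension is fixed, we also obtain lower bounds for arbitrary, even discontinuous, feed-forward blocks.

The difficulty is that a counter carries only $O(\log n)$ bits, so no cut of the input is an information bottleneck. We instead feed the counter through a sequence of random tables and show that each table costs one layer. The main step is to stop later positions from adapting their queries to the input. A random restriction confines each query to small neighborhoods of a few points, and a Taylor expansion accounts for the movement inside those neighborhoods.

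## 2 Related Work

Hahn (2020) proved limitations for hard attention and for soft attention with constant margin. Other unconditional results concern fixed precision (Li and Cotterell, 2025) or the programming language C-RASP, which models length generalization (Huang et al., 2025; Yang et al., 2026). One-layer Transformers are separated from small recurrent networks by bounded Dyck languages (Bhattamishra et al., 2024) and by indexing with the index given first (Kozachinskiy et al., 2026). Our hard inputs iterate the latter task. For many layers and logarithmic precision, the known separations are conditional (Merrill and Sabharwal, 2023; Liu et al., 2023). Closest in subject is Merrill et al. (2026), who show that recurrent networks simulating counter machines solve an $\mathsf L$-complete problem.

Chen et al. (2024) proved unconditional lower bounds for multi-layer masked Transformers with bounded precision and no bound on norms. We borrow their use of blocks of decreasing length. Their task presents the pointer after the tables, so recurrent networks also need polynomial memory for it. Pointer chasing (Nisan and Wigderson, 1993) has been used against kernel attention (Sanford et al., 2024) and state-space models (Zubić et al., 2026), and Lemma 5.2 is an argument of that kind.

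Our other tools are also borrowed. Taylor expansion of attention follows Greengard and Strain (1991) and Alman and Song (2023). Hard and sparse attention were analyzed through restrictions and circuits by Hahn (2020), Hao et al. (2022) and Ding (2026). Protecting bits from a restriction by parities is due to Andreev (1987). Our positive result extends the Krohn–Rhodes approach of Liu et al. (2023) to counters.

## 3 Definitions

Logarithms are to base 2, norms are Euclidean, and $[D]=\{0,\dots,D-1\}$.

A Transformer for length $n$ reads $s_0s_1\cdots s_n$, where $s_0$ is a start symbol. The input vectors are $x_i^0=E(s_i,i)\in\mathbb R^d$. In layer $\ell\le L$, writing $x_j$ for $x_j^{\ell-1}$, each of $H$ heads computes

$$\sigma_{ij}=\langle Q_i(x_i),K_{ij}(x_j)\rangle+b_{ij},\qquad a_i=\sum_{j\le i}\mathrm{softmax}(\sigma_{i0},\dots,\sigma_{ii})_j\,V_{ij}(x_j).$$

The layer outputs $x_i^\ell=O_i(x_i,a_i^1,\dots,a_i^H)$. Queries and keys lie in $\mathbb R^{d_h}$ and values in $\mathbb R^d$. The biases $b_{ij}\in\mathbb R\cup\{-\infty\}$ are arbitrary, with at least one finite bias for each $i$. All maps and biases may depend on $n$, the layer and the head. This covers absolute, relative and rotary encodings, linear biases, and every fixed pattern of sparse attention. The output is the first coordinate of $x_n^L$.

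**Size.** For $\Lambda\ge2$, the model is *$\Lambda$-bounded* if $d,d_h,H\le\Lambda$ and $E,Q,K,V,O$ take values of norm at most $\Lambda$. It has *size $\Lambda$* if, in addition, $Q,K,V,O$ are $\Lambda$-Lipschitz. Consider an ordinary layer-normalized Transformer whose dimensions, weights, encodings and inverse normalization constant $1/\varepsilon$ are at most $\Lambda_0$. After projecting each map onto a ball containing its reachable values, it has size $(L\Lambda_0)^{O(1)}$.

**Recognition.** A word is classified *with margin $\gamma$* if the output is at least $\gamma$ for a member and at most $-\gamma$ for a non-member. In a *$\tau$-run*, every head output may be replaced, before it is used, by any vector within distance $\tau$. A word is classified *with tolerance $\tau$* if every $\tau$-run has an output of the correct sign. To recognize a language is to classify all words of length $n$.

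### 3.1 Formal Languages

**Counter machines.** We present the real-time machines of Fischer et al. (1968) by components. Each component is a finite automaton or an integer counter that starts at 0. A directed graph, the *wiring*, says which components read which. At each step, every counter adds a constant or is reset, and every automaton makes a transition. The action of a component is determined by the current symbol and by the states and zero tests of its in-neighbors before the step. An automaton also sees its own state. Acceptance depends on the final states and zero tests.

Automata that form a cycle by themselves can be merged, so we require every cycle of a wiring to contain a counter. A loop at a counter is a cycle. A machine has *solvable control* if the transition monoid of each automaton contains only solvable groups. The simplified and stateless machines of Bhattamishra et al. (2020) have a wiring with no edges.

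**Two languages.** Both machines below have one counter, accept when it is zero, and ignore a blank symbol.

*Jump* is stateless. The symbols `[` and `]` add $+1$ and $-1$. The digits `1` and `2` add their value if the counter is zero, and otherwise do nothing.

*Switch* has states *run* and *wait*, and starts in *run*.

| Symbol | In *run* | In *wait* |
|---|---|---|
| `[`, `]` | add $+1$, $-1$ | nothing |
| `:` | nothing | subtract 1; go to *run* if the counter was zero |
| `#` | go to *wait* | nothing |

## 4 Expressiveness Results

Both languages are easy for recurrent models (proof in App. B).

**Proposition 4.1.** *LSTMs with two and three cells recognize Jump and Switch, respectively, on all lengths up to $n$, with constant margin and weights $O(\log n)$.*

Transformers can handle the machines that have no feedback.

**Theorem 4.2.** *The language of a counter machine with acyclic wiring and solvable control is recognized by Transformers with $O(1)$ layers, size $(\log n)^{O(1)}$ and margin $n^{-O(1)}$.*

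*Proof.* We use residual layers with $Q=K=0$, linear values, and ReLU feed-forward blocks shared across positions. At first we allow polynomially large weights, and all stored quantities are polynomially bounded integers. Integer constants that depend on the position come from the positional encoding.

Feed-forward blocks can form linear combinations, compare integers, and multiply an integer by a bit. A head can compute $\sum_{j\in I(i)}v_j$ for any fixed sets $I(i)\subseteq\{1,\dots,i\}$. To do so, set $v_0=0$. Put bias $0$ on $I(i)$, bias $\ln(n+1-|I(i)|)$ on position 0, and bias $-\infty$ elsewhere. Then multiply the output by $n+1$.

By Krohn and Rhodes (1965), an automaton with only solvable groups is simulated by a cascade of two-state reset automata and counters modulo primes. The whole machine is therefore a cascade of *registers* over $\mathbb Z$ or $\mathbb Z_p$, starting at 0. At step $j$, a register either adds $m_j$ or is set to $m_j$. This instruction is determined by $s_j$ and by earlier registers at time $j-1$. It suffices to compute all values of one register from its instructions in constant depth.

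Let $I=(a,a+2^t]$ with $2^t\mid a$. Let $v_I$ be the result of running the instructions in $I$ from 0. For $j\in I$, position $j+2^t$ computes $m_j$ times the bit "there is no set instruction in $(j,a+2^t]$". The sum $v$ of these numbers is available at every position from $a+2\cdot2^t$ on. Over $\mathbb Z$ it equals $v_I$.

Over $\mathbb Z_p$, take $0\le m_j<p$, so that $0\le v<p2^t$. For $u\in[2^t]$, position $a+2\cdot2^t+u$ computes $v-pu$ times the bit "$0\le v-pu<p$". These numbers sum to $v_I$. In both cases $v_I$ is available from position $a+3\cdot2^t$ on. Each position serves $O(1)$ intervals of each length, so $O(\log n)$ heads suffice.

Position $i$ now partitions $(0,i]$ from left to right. It always takes the longest interval $(a,a+2^t]$ with $a+3\cdot2^t\le i$, and uses singletons when there is none. The lengths do not increase, so $2^t\mid a$. Each length occurs $O(1)$ times. The register's value is the sum of $v_I$ over those intervals after which no set instruction occurs up to $i$. Reducing this sum modulo $p$ takes $O(\log n)$ comparisons.

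Finally, the network consists of ReLUs and a constant number of affine maps. Scale the embedding and then the outputs of successive maps by $n^{-C},n^{-2C},\dots$, for a large constant $C$. By positive homogeneity the signs are unchanged. All weights and activations become at most 1, and the margin is $n^{-O(1)}$. ∎

The theorem applies to all 27 benchmark languages of Bhattamishra et al. (2020), and to their Reset-Dyck-1. None of those can separate our model from LSTMs.

## 5 Adversarial Setup

Let $D=2^t$. The map $\mathrm{rot}$ rotates the $t$ bits of $z\in[D]$ one place to the left. For $\beta\in\{0,1\}^{D/2}$, the map $\mathrm{ex}_\beta$ flips the last bit of $z$ if $\beta_{\lfloor z/2\rfloor}=1$. A *table* $(\beta^1,\dots,\beta^t)$ defines the permutation

$$\pi=\mathrm{ex}_{\beta^t}\circ\mathrm{rot}\circ\cdots\circ\mathrm{ex}_{\beta^1}\circ\mathrm{rot},$$

which is the shuffle of Thorp (1973).

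Fix powers of two $D_0\ge\dots\ge D_L\ge D_{L+1}=2$ and an integer $N\ge1$. For $0\le k\le L$, take a table on $[D_k]$ with permutation $\pi_k$, and put

$$f_k(z)=\lfloor\pi_k(z)D_{k+1}/D_k\rfloor,\qquad z_0=0,\qquad z_{k+1}=f_k(z_k).$$

Every table bit is the parity of its own group of $N$ *raw bits*. The raw bits are independent and uniform. The next lemma is proved in App. C.

**Lemma 5.1.** *For either machine there is a word $B_k$, determined by the raw bits of table $k$, that takes every counter value $z\in[D_k]$ to $f_k(z)$. Each of its symbols depends on at most two raw bits. Its length does not depend on the raw bits, and is $O(ND_k\log D_k)$ for Switch and $O(ND_k^5)$ for Jump.*

The *hard word* consists of the blocks $B_0\cdots B_L$ and one final blank, padded on the left with blanks to length $n$. It is in the language exactly when $z_{L+1}=0$. Let $n_k$ be the number of positions after block $k$. Thus $n_L=1$, and we write $n_{-1}$ for the length before padding.

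### 5.1 Forward protocols

A *forward protocol* has players $0,\dots,L$, and player $k$ holds table $k$. In each of $L$ rounds, every player writes a string of fixed length. The string may depend on the player's own table and on what lower-numbered players wrote in earlier rounds. A referee sees all strings and guesses $z_{L+1}$.

**Lemma 5.2.** *If each player $k\ge1$ writes at most $C_k$ bits in total, the referee is right with probability at most $\frac12+\sum_{k=1}^L\sqrt{C_k/D_k}$.*

*Proof.* First consider one uniform table $\beta$ on $[D]$, with its map $f$, and a $C$-bit function $M$ of $\beta$. Let $\Delta(z)$ be the total variation distance between $(f(z),M)$ and $(U,M)$, where $U$ is uniform and independent. We claim that

$$\mathbb E_{z\in[D]}\,\Delta(z)\le\sqrt{C/D}.\tag{1}$$

Let $c_r(z)$ be the bit of $\beta^r$ consulted on the trajectory of $z$. Then $\pi(z)=z\oplus c_1(z)\cdots c_t(z)$. Once $\beta^{<r}$ is fixed, so are $c_1(z),\dots,c_{r-1}(z)$, and each bit of $\beta^r$ is consulted by exactly two values of $z$. Writing $\mathsf H$ for entropy, we get

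$$\mathbb E_z\mathsf H(\pi(z)\mid M)\ge\sum_r\mathbb E_z\mathsf H(c_r(z)\mid\beta^{<r},M)\ge\frac2D\sum_r\mathsf H(\beta^r\mid\beta^{<r},M)\ge t-\frac{2C}D.$$

Pinsker's and Jensen's inequalities give (1) with $\pi$ in place of $f$. Dropping low-order bits cannot increase the distance, so (1) follows.

Now let $M_k$ be what player $k$ writes in the first $k$ rounds. Let $W_k$ consist of $M_k$ and tables $0,\dots,k-1$. Let $\epsilon_k$ be the distance between $(z_{k+1},W_k)$ and $(U,W_k)$. By (1) with $C=0$, we have $\epsilon_0=0$.

For $k\ge1$, let $Y$ be everything written by players below $k$ before round $k$. It is a function of $W_{k-1}$, so $(z_k,Y)$ is within $\epsilon_{k-1}$ of $(U,Y)$. Conditioning on tables $0,\dots,k-1$ fixes $Y$ and $z_k$, and leaves table $k$ uniform. The string $M_k$ is a function of table $k$ and $Y$. Write $\Delta_Y$ for the corresponding distance in (1). Since $0\le\Delta_Y\le1$,

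$$\epsilon_k=\mathbb E\,\Delta_Y(z_k)\le\epsilon_{k-1}+\sqrt{C_k/D_k}.$$

Everything the referee sees is a function of $W_L$, so the success probability is at most $\frac12+\epsilon_L$. ∎

## 6 Results on Counter Languages

**Theorem 6.1.** *There is a constant $\delta>0$ such that the following holds for all sufficiently large $n$ and all $L,c\ge1$. Suppose an $L$-layer Transformer of size $\Lambda\ge\log n$ recognizes one of our languages with margin $n^{-c}$. Then*

$$\Lambda>n^{\delta/(cL^3)}\ \text{ for Switch},\qquad\Lambda>n^{\delta^L/c}\ \text{ for Jump}.$$

*Moreover, for each language there is a distribution, depending only on $n$ and $L$, on which every model violating the bound classifies a word with margin $n^{-c}$ with probability at most $\frac12+O(1/\log n)$.*

In particular, no family of constant depth, size $n^{o(1)}$ and inverse-polynomial margin recognizes either language. At polylogarithmic size, Switch requires $\Omega((\log n/\log\log n)^{1/3})$ layers. The bounds also apply to next-character prediction, where the model must decide whether the word may end.

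### 6.1 Role of Self-Attention

In a forward protocol, a block cannot hear the queries of later positions. It can still answer them if it knows them approximately in advance.

Suppose all but one raw bit in each group has been fixed, so that block $k$ is a function of table $k$. Suppose also that each triple of layer, head and position has a finite *list* of vectors of norm at most $\Lambda$. Let $R_k$ be the total size of the lists at positions after block $k$. Given $0<\rho,\tau\le\frac12$, call an input *covered* if, in every $\tau$-run, each query is within $\rho/\Lambda$ of a vector in its list.

**Lemma 6.2.** *Let the Transformer be $\Lambda$-bounded. Let $m$ be the least integer with $\rho^m\le\zeta:=\tau/(30\Lambda^2)$, and let $T=\binom{d_h+m}{m}$. There is a forward protocol with*

$$C_k=O\big(R_k\,T\,\Lambda^3\log(n/\tau)\big)$$

*whose referee obtains the output of some $\tau$-run on every covered input.*

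*Proof.* Each player maintains the vectors of its block. Player 0 also takes the start symbol and the padding, and the referee takes position $n$. Round $\ell$ simulates layer $\ell$.

Fix a player with position set $I$, a head, a later position $i$, and a vector $u$ in the corresponding list. Write $\kappa_j=K_{ij}(x_j)$ and $\bar v_j=(1,V_{ij}(x_j))$, so that $\|\bar v_j\|\le2\Lambda$. On query $q$, the player's contribution to the softmax denominator and numerator is

$$S_I(q)=\sum_{j\in I}\exp(\langle q,\kappa_j\rangle+b_{ij})\,\bar v_j.$$

Let $b^*=\max_{j\in I}b_{ij}$, which everyone knows. If $b^*=-\infty$, there is nothing to send. Otherwise the first coordinate $Z_I(q)$ of $S_I(q)$ is at least $\exp(b^*-\Lambda^2)$.

Let $q=u+\xi$ with $\|\xi\|\le\rho/\Lambda$. Replace each factor $\exp\langle\xi,\kappa_j\rangle$ by its Taylor polynomial of degree $m-1$. The exponent has absolute value at most $\rho\le\frac12$, so the relative error is at most $3\rho^m$. Hence $S_I(q)$ changes by at most $6\Lambda\zeta Z_I(q)$.

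The result is $\exp(b^*)$ times a polynomial in $\xi$ with at most $T$ monomials. The coefficient of $\xi^\nu$ is

$$\sum_{j\in I}\exp(\langle u,\kappa_j\rangle+b_{ij}-b^*)\,\frac{\kappa_j^\nu}{\nu!}\,\bar v_j.$$

Its norm is at most $2\Lambda(n+1)\exp(2\Lambda^2)$. The player writes these coefficients, with entries rounded to multiples of $\zeta\exp(-\Lambda^2)/T$. Since $|\xi^\nu|\le1$, rounding adds an error of at most $\Lambda\zeta Z_I(q)$. Since $\log T\le d_h+m$, each entry takes $O(\Lambda^2+\log(n/\tau))$ bits. Doing this for all list vectors gives the stated $C_k$.

The owner of position $i$ picks a list vector near its query, evaluates the polynomials, and adds its own contribution exactly. If $Z$ is the true denominator, the computed numerator and denominator are each within $7\Lambda\zeta Z$ of the true ones. Their ratio is therefore within

$$\frac{7\Lambda\zeta(1+\Lambda)}{1-7\Lambda\zeta}\le\tau$$

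of the head output. By induction on the layer, on a covered input a suitable list vector always exists and the players follow a $\tau$-run. On other inputs they act arbitrarily when no list vector is near. ∎

### 6.2 Limitations of Lipschitz Layers

In high dimension, a list covering all possible queries is too long. We show that short lists exist after a random restriction.

**Lemma 6.3.** *In a Transformer of size $\Lambda$, every vector $x_i^\ell$ of a $\tau$-run is within $\Lambda^{8\ell}\tau$ of its exact value.*

*Proof.* If the inputs to a layer move by at most $\epsilon$, the scores move by at most $2\Lambda^2\epsilon$. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, so a head output moves by at most $5\Lambda^3\epsilon$. The errors therefore satisfy $\epsilon_\ell\le6\Lambda^5\epsilon_{\ell-1}+\Lambda^2\tau$ with $\epsilon_0=0$. The claim follows from $\Lambda\ge2$. ∎

A *$p$-random restriction* independently leaves each raw bit free with probability $p$, and otherwise fixes it uniformly. We use the switching lemma (Håstad, 1986; see Beame, 1994): after such a restriction, a CNF or DNF of width $w$ has decision-tree depth at least $t$ with probability at most $(10pw)^t$.

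**Lemma 6.4.** *Let $L,\Lambda\le n$ and $0<\eta\le\frac12$. There are $w=(L\Lambda\log n/\eta)^{O(1)}$ and $p\ge w^{-6L}$ with the following property. For every Transformer of size $\Lambda$ on the hard word, there are functions $\hat x_i^\ell$ of the raw bits such that:*

1. *With probability at least $1-1/n$, they are the vectors of an $\eta$-run.*
2. *Under a $p$-random restriction, conditioned on an event of probability at least $1-1/n$, the expected number of values that each $\hat x_i^\ell$ can still take is at most 3.*

*Proof.* **Sampling.** Replace each head by the mean of $A=\lceil64\Lambda^4\eta^{-2}\ln n\rceil$ sampled values. A sample selects the position $j$ maximizing $\sigma_{ij}+g_j$, where the $g_j$ are fresh independent standard Gumbel variables and ties go to the left. By the Gumbel-max identity, this position has the softmax distribution. Round each coordinate of the mean to the nearest multiple of $\eta/\Lambda$. Let $\hat x_i^\ell$ be the vectors of the resulting computation.

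Given the previous layers, Hoeffding's inequality shows that a coordinate of the mean deviates by more than $\eta/(2\Lambda)$ with probability at most $2n^{-8}$. There are at most $2n^4$ coordinates in all. So on each input we obtain an $\eta$-run with probability at least $1-1/n$. By averaging, we can fix the Gumbel variables so that statement 1 holds.

**Switching.** The *label* of position $i$ at layer $\ell$ consists of $s_i$ and its rounded head outputs up to that layer. It has at most $B=O(L\Lambda^2\log(\Lambda/\eta))$ bits and determines $\hat x_i^\ell$.

A *scenario* for $i$ at layer $\ell$ specifies the previous label of $i$ and, for each of the $HA$ samples, the selected position and its previous label. It determines the new label of $i$. There are at most $2^B((n+1)2^B)^{HA}$ scenarios. A scenario occurs exactly when the named positions have the named labels and, for each sample, no competitor has a label that would win. It is thus a conjunction of events "position $j$ has previous label $v$" and their negations.

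Consider three kinds of events: a scenario occurs, a label has a given value, and a given bit of a label is 1. Let $F$ be their total number over all positions and layers. Take an integer $w\ge\max(20,B,\log(nF))$. It can be chosen of size $(L\Lambda\log n/\eta)^{O(1)}$.

Apply two restrictions per layer, each with parameter $1/(20w)$. At layer 0, labels depend on at most two bits. Suppose the label events of layer $\ell-1$ have decision trees of depth $w$. Then each scenario of layer $\ell$ is a CNF of width $w$, and the first restriction gives it a tree of depth $w$, except with probability $2^{-w}$. Each label event of layer $\ell$ is a disjunction of scenarios, and is now a DNF of width $w$. The second restriction gives it a tree of depth $w$ in the same way. The total failure probability is at most $F2^{-w}\le1/n$.

**Counting values.** If nothing fails, each label is computed, bit by bit, by a decision tree of depth at most $w^2$ with no repeated query on a path. Apply one more restriction with parameter $w^{-2}$. A leaf at depth $t$ stays reachable with probability $2^{-t}(1+w^{-2})^t$. The numbers $2^{-t}$ sum to 1 over the leaves, so fewer than 3 leaves remain in expectation. The restrictions compose to one with $p=(20w)^{-2L}w^{-2}\ge w^{-6L}$. ∎

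The accuracy $\eta$ will be far coarser than the margin, so the sampled model need not give the right answer. We use it only to locate the queries.

### 6.3 Limitations of the Multi-Layer Transformer

*Proof of Theorem 6.1.* Let $0<\alpha\le1/L^2$, to be chosen below, and suppose

$$\log n\le\Lambda\le n^{\alpha^2L/c}.\tag{2}$$

Then $\Lambda^L\le n^\alpha$. Since $\Lambda\ge2$, we also have $L,c\le\log n\le\Lambda$. All implied constants below are absolute. Set

$$\rho=n^{-\alpha},\qquad\eta=\frac{\rho}{2\Lambda^{8L+2}},\qquad\tau=\eta\,n^{-c}.$$

In Lemma 6.4 we get $w=n^{O(\alpha)}$ and $1/p=n^{O(\alpha L)}$. In Lemma 6.2 we get $m=O(c/\alpha)$, so (2) gives $T\le(\Lambda+1)^m=n^{O(\alpha L)}$. Take $N=\lceil n^{C\alpha L}\rceil$, with the constant $C$ large enough that $pN\ge2\ln n$.

Assume for now that the hard word fits in length $n$. Apply the restriction of Lemma 6.4. For each layer, head and position, let the list consist of all values that $Q_i(\hat x_i^{\ell-1})$ can still take. Call the restriction *good* if every group retains a free raw bit and

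$$R_k\le3L^2Hn_k\log n\qquad\text{for }1\le k\le L.$$

There are at most $n$ groups, so the first condition fails with probability at most $n(1-p)^N\le1/n$. By Lemma 6.4 and Markov's inequality, the second fails with probability at most $1/n+1/\log n$.

Given a good restriction, fix uniformly all but the first free bit in each group. The tables remain independent and uniform. Lemma 6.2 gives a forward protocol with $C_k\le n_k\,n^{O(\alpha L)}$. For a large constant $C'$, put $G=n^{C'\alpha L}\ge N$. Working down from $k=L$, let $D_k$ be the least power of two that is at least $Gn_k$. Then $C_k/D_k\le(L\log n)^{-2}$. By Lemma 5.2, the protocol succeeds with probability at most $\frac12+1/\log n$.

Consider an input on which the $\hat x_i^\ell$ form an $\eta$-run. By Lemma 6.3, the queries of every $\tau$-run are within

$$\Lambda\cdot\Lambda^{8L}(\eta+\tau)\le\rho/\Lambda$$

of the listed ones, so the input is covered. Also $\Lambda^{8L}\tau<n^{-c}$. If the Transformer classifies this input with margin $n^{-c}$, the referee is therefore right. Averaging over restrictions, the Transformer classifies the hard word with that margin with probability at most

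$$\frac12+\frac2{\log n}+\frac3n.$$

It remains to choose $\alpha$ so that $n_{-1}\le n$. For Switch, Lemma 5.1 gives $n_{k-1}\le G^4n_k$ as long as $n_k,G\le n$. Thus $n_{-1}\le n^{O(\alpha L^2)}$, and $\alpha=\alpha_0/L^2$ works for a small constant $\alpha_0$. For Jump, it gives $n_{k-1}\le(Gn_k)^7$. Thus $n_{-1}\le n^{O(7^L\alpha L)}$, and $\alpha=\alpha_0^L$ works. Substituting into (2) proves the theorem with $\delta=\alpha_0^2$. ∎

### 6.4 Necessity of Acyclic Wiring

**Corollary 6.5.** *The following are equivalent for a wiring.*

1. *It is acyclic.*
2. *Every machine with this wiring and solvable control has its language recognized by Transformers of constant depth, polylogarithmic size and inverse-polynomial margin.*
3. *The same holds with size $n^{o(1)}$.*

*Proof.* Theorem 4.2 shows that 1 implies 2, and 2 clearly implies 3. Suppose the wiring has a simple cycle of length $r$, and pick a counter on it. Let every other component on the cycle copy one bit from its predecessor. An automaton stores the bit in a two-state reset automaton. A counter adds 1 or resets according to the bit. Components off the cycle stay idle.

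The chosen counter now receives its own zero test with a delay of $r-1$ steps. Let it follow the rules of Jump using this delayed test. If $r$ blanks are inserted before every symbol, it behaves exactly as Jump does. This multiplies the lengths in Lemma 5.1 by a constant, so the proof of Theorem 6.1 applies and 3 fails. ∎

## 7 Results on Arbitrary Feed-Forward Blocks

Some constructions use threshold activations or layer normalization with $\varepsilon=0$, and these are not Lipschitz. If the head dimension is small, we can drop the Lipschitz condition. We require only that the answer survive errors in the head outputs beyond $\Lambda$ bits of accuracy.

**Theorem 7.1.** *Suppose a $\Lambda$-bounded Transformer with $\Lambda\ge\log n$ recognizes Switch with tolerance $2^{-\Lambda}$. Then*

$$L=\Omega\!\left(\frac{\log n}{d_h\log\Lambda}\right).$$

*If $K_{ij}$, $V_{ij}$ and $b_{ij}$ do not depend on $i$, then $L\ge n^{1/4}/\Lambda^{O(d_h)}$.*

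*Proof.* Take $N=1$, $\rho=\frac12$ and $\tau=2^{-\Lambda}$. Let every list be the same $1/(2\Lambda)$-net of the ball of radius $\Lambda$, of size $\Lambda^{O(d_h)}$. All inputs are covered. In Lemma 6.2 we have $m=O(\Lambda)$ and $T\le(m+1)^{d_h}=\Lambda^{O(d_h)}$. If the hard word fits and $D_k\ge16L^2C_k$ for all $k\ge1$, then Lemma 5.2 bounds the success probability by $\frac34$, a contradiction.

For the first claim we may assume $L\le\log n$. Then $C_k\le n_k\Lambda^{O(d_h)}$. Choosing the $D_k$ from last to first as in Section 6.3 gives a word of length $\Lambda^{O(d_hL)}$. This length must exceed $n$.

For the second claim we may assume $L\le n$. The polynomials in Lemma 6.2 no longer depend on $i$, so they need to be written only once per layer and head. Hence $C_k\le L\Lambda^{O(d_h)}$. Taking $D_0=\dots=D_L=L^3\Lambda^{O(d_h)}$ gives a word of length $L^4\Lambda^{O(d_h)}$, which again must exceed $n$. ∎

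The second case covers absolute and rotary encodings. It also covers linear biases, since adding a constant to a row of scores has no effect. With these schemes, fixed head dimension and $\Lambda=n^{o(1)}$, one counter requires $n^{1/4-o(1)}$ layers.

Both bounds remain true if a layer may also compute prefix products in a monoid with at most $2^\Lambda$ elements. Each player simply writes the product over its block as well. One such layer recognizes any regular language, so adding finite-state recurrence does not remove the limitation.

## 8 Discussion

Counting by attention extends to resets, modular counting and acyclic cascades of zero tests. It fails once a counter's update may depend on its own test, although an LSTM with two cells handles such a case. No positional scheme repairs this. The size requirement is polynomial, which is the strongest kind of bound possible in our model. At size $n^{O(1)}$, the last position can collect the entire input and apply any function to it.

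Our bounds are asymptotic and have small exponents, and several settings lie outside them. They do not cover unmasked attention or chain of thought. They also do not cover content-dependent scores of arbitrary polynomial magnitude, or their limit, average-hard attention. There a position can turn an exact count into an address, and short lists need not exist. Finally, Corollary 6.5 classifies wirings, and a particular machine with feedback may still accept an easy language. A classification of individual one-counter languages remains open.

## A Roadmap

Section B constructs the LSTMs of Proposition 4.1. Section C constructs the words of Lemma 5.1.

## B LSTM Constructions

*Proof of Proposition 4.1.* Represent the counter value $z$ by two cells holding $(2z+1)/8$ and $(2z-1)/8$, with open forget and output gates. Adding $u$ to the counter means adding $u/4$ to both cells. The difference of the two hidden values is

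$$\tanh\frac{2z+1}8-\tanh\frac{2z-1}8.$$

It is bounded, even in $z$, and strictly decreasing in $|z|$. So some bounded affine function of the hidden state equals 1 when $z=0$ and is at most $-1$ otherwise. This function is the output. It also lets a gate be open, closed, or controlled by the zero test, according to the symbol.

For Jump, the candidate value is $u/4$, where $u$ is the amount that the symbol would add. The input gate is open on brackets. On digits it is open exactly when $z=0$.

For Switch, a third cell holds $q\in\{0,1\}$, with 1 for *run*. Its candidate value is 1 and its output gate is open. Its input gate is open exactly when the symbol is `:` and $z=0$. Its forget gate is closed in that case and on `#`, and is open otherwise.

Put $\theta=\operatorname{artanh}(1/4)$. The counter cells use candidate $\tanh(q\theta)$ on `[`, candidate $\tanh((q-1)\theta)$ on `:`, and candidate $\tanh((q-2)\theta)$ on `]`. Their input gate is open on `[` and `:`, open on `]` exactly when $q=1$, and closed otherwise.

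Multiply the pre-activations of all saturated units by $B$. While the cells stay within a small constant of their intended values, these units have error $e^{-\Omega(B)}$. Over $n$ steps, the third cell accumulates error $O(ne^{-\Omega(B)})$ and the counter cells accumulate $O(n^2e^{-\Omega(B)})$. Thus $B=O(\log n)$ suffices. ∎

## C Construction of the Blocks

*Proof of Lemma 5.1.* Write $\langle v\rangle$ for $v$ opening brackets if $v\ge0$, and for $-v$ closing brackets otherwise. Let $D=D_k$. Since $\mathrm{ex}_\beta\circ\mathrm{ex}_{\beta'}=\mathrm{ex}_{\beta\oplus\beta'}$, the map $f_k$ is a composition of $\log D$ rotations, $N\log D$ exchanges controlled by raw bits, and one truncation. We give a word for each of these maps.

**Switch.** For $g:[D]\to[D]$, put $g(D)=-1$ and take the word

$$\#\ :\langle g(0)-g(1)\rangle\ :\langle g(1)-g(2)\rangle\ \cdots\ :\langle g(D-1)-g(D)\rangle.$$

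Starting from $z\in[D]$, the machine enters *run* at the $(z+1)$-st colon, with counter $-1$. The remaining brackets add $g(z)+1$, so it ends at $g(z)$.

For rotation, exchange and truncation, $\sum_y|g(y)-g(y+1)|=O(D)$. In an exchange, each bracket group has length at most 3, except the last, which has length at most $D$. Pad the groups to these lengths with blanks. Each symbol then depends on at most two raw bits. The total length is $O(ND\log D)$.

**Jump.** First suppose $|g(y)-y|\le1$ for all $y$. Let $m_y=g(y)-y+1$, written as a digit, with a blank for 0. Concatenate the words

$$\langle-y\rangle\ m_y\ \langle y\rangle\qquad\text{for }y=D-1,\dots,0,$$

and append one closing bracket. A counter value $z$ is unchanged by these words until $y=z$. It then becomes $z+m_z$, which exceeds every later $y$. The final value is $g(z)$. The word has length $D^2+1$. This covers exchanges, with each symbol depending on at most one raw bit.

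Any map $[D]\to[D]$ is a permutation followed by a nondecreasing map $h$. The permutation is a product of $O(D^2)$ adjacent transpositions. To realize $h$, move every point toward its target at unit speed. At time $t$, the point $y$ is at the median of $y-t$, $h(y)$ and $y+t$. Points with different targets never meet, so each of the at most $D$ steps is a well-defined map that moves points by at most one. Rotations and truncations therefore have words of length $O(D^4)$, and the total length is $O(ND^5)$. ∎
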